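# Learning Under Strategic Representation: A Proof by Comparing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that decides which attributes of an item to display can steer its users without ever lying to them. Nair, Ghalme, Talgam-Cohen and Rosenfeld (2022) showed that a user can nevertheless learn to choose well: under realizability, an efficient algorithm minimizes her empirical error against a best-responding system. Their proof first determines which items each hypothesis accepts once the system has responded, and then characterizes the samples that can be fitted. We give a short proof that needs neither step. The learned weights equal the target's weights inside every negative example, and are at least as large inside every positive one. Since outcomes are monotone in the weights, the theorem follows.

## 1 Introduction

Online choices are usually made from summaries, and the party that writes the summary often has a stake in the choice. *Strategic representation* (Nair et al., 2022) turns this situation into a learning problem. Items are sets of attributes, and a user commits to a rule for accepting or rejecting what she is shown. The system then displays, for each item, a subset of its attributes that she will accept, if there is one.

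For instance, suppose a rental site describes each apartment by three of its features. A tenant who regrets her last apartment must reject every description the site could have given of it, or the site can rent her another one just like it. For an apartment she liked, one acceptable description is enough, because the site will find it for her.

The main result of Nair et al. is an algorithm that learns a weighted threshold rule from such experiences. Its analysis faces an apparent obstacle: when the rule changes, so do the representations on which it is tested. Our starting point is that the *direction* of the effect is always known. Raising a weight can only make it easier for the system to get an item accepted.

**Overview of our results.** We reprove the main theorem of Nair et al. (their Thm. 4.7), together with its running time (their Lem. 4.8), for the same algorithm, hypothesis class and range of parameters (Thm. 4.1). The whole proof is in Appx. A. It works from the definitions and uses no auxiliary lemma or outside result. As by-products, we obtain a guarantee for non-realizable samples (Cor. 5.1) and recover the structure theorem on which the original proof rests (Cor. 5.2).

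### 1.1 Relation to the Original Proof

The only earlier proof we know of is that of Nair et al. In the numbering of their arXiv version, it has four stages:

1. Every hypothesis is shown to be the "lift" of a function on sets of a single size (Lem. A.4).
2. The outcome after the system's response is shown to be a threshold function with the same weights (Thm. 4.6).
3. Lifts are used to characterize the samples that admit zero error (Lem. E.1, with Obs. E.2 and E.3).
4. The characterization and the threshold formula are combined to evaluate the learned rule on each example.

We replace these stages by one comparison between the learned weights and the target's weights. We never compute which representations the learned rule accepts, or how the system responds to it. From the original we keep one estimate, which is built into the definition of the class: a single large weight outweighs all the small ones. We use it once, for the target on a negative example.

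### 1.2 Related Work

**Learning by elimination.** The algorithm discards every candidate that a negative example refutes. This idea is due to Valiant (1984); see Servedio (2025) for an exposition, and Helmbold et al. (1990) for the related closure algorithm. One could prove the theorem by identifying the strategic outcomes with monotone DNF formulas and then repeating Valiant's argument. That route still passes through a structure theorem like the one in stage 2. We apply the elimination idea to the weights themselves, so no reduction is needed.

**Strategic classification.** The model reverses the roles in strategic classification (Hardt et al., 2016). Writing the outcome as a maximum over feasible reports is standard there; see Krishnaswamy et al. (2021) for withheld features. The argument closest to ours is that of Ahmadi et al. (2022, Thm. 1), in a model where agents qualify by meeting any one of a list of criteria. They show that a rule without false positives uses only criteria that survive elimination, and deduce that elimination is pointwise optimal among such rules. Our comparison has the same shape, and Cor. 5.1 is the analogue of their conclusion. Learning subject to no false positives was studied earlier by Kalai et al. (2009).

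## 2 A Formalization of the Problem

The definitions in this section are those of Nair et al.

### 2.1 Learning Setting

Fix a finite set $E$ of attributes and integers $k_1\le k_2\le n$. Items form a family $\mathcal X\subseteq 2^E$ of sets of size at most $n$, and $Y:\mathcal X\to\{\pm1\}$ indicates which items are worthwhile. The user holds a sample $S=\{(x_i,y_i)\}_{i=1}^m$ with $y_i=Y(x_i)$. We write $S^+$ and $S^-$ for its positive and negative items.

**Strategic representations.** Let $\mathcal Z=\{z\subseteq E: k_1\le |z|\le k_2\}$. A *representation* of $x$ is a set $z\in\mathcal Z$ with $z\subseteq x$. The model requires the system to represent every item, so every item has $|x|\ge k_1$.

The user commits to a *choice function* $h:\mathcal Z\to\{\pm1\}$. For each $x$, the system displays a representation $\phi_h(x)$ that maximizes $h$. The outcome is the *induced function* $f_h(x)=h(\phi_h(x))$, which does not depend on how ties are broken.

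**Learning objective.** The user wishes to minimize the empirical error

$$
\frac1m\sum_{i=1}^m \mathbb 1\{f_h(x_i)\ne y_i\}.
$$

### 2.2 Classes of Choice Functions

Fix $k$ with $1\le k\le k_2$, and let

$$
\Gamma_k(z)=\{t\subseteq z:|t|\le k\},\qquad N=\sum_{i=1}^k\binom ni .
$$

Counting the empty set, $|\Gamma_k(z)|\le N+1$ whenever $|z|\le n$. Fix constants $a_-\in(-1,0)$ and $a_+>N$. We take $\operatorname{sign}(r)$ to be $1$ if $r>0$ and $-1$ otherwise.

**Definition 2.1.** The class $H_k$ of *binary-weighted $k$-order functions* consists of all

$$
h(z)=\operatorname{sign}\Big(\sum_{t\in\Gamma_k(z)}w(t)\Big),
$$

where $w(t)\in\{a_-,a_+\}$ for $|t|=k$, and $w(t)=a_-$ for $|t|<k$. We call $Y$ *realizable* if $Y=f_h$ for some $h\in H_k$, and call such an $h$ a *target*.

By the definition of the system's response, every $h\in H_k$ with weights $w$ satisfies

$$
f_h(x)=\max_{z\in\mathcal Z,\ z\subseteq x}\ \operatorname{sign}\Big(\sum_{t\in\Gamma_k(z)}w(t)\Big). \tag{1}
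$$

## 3 Warm-up: A Sample of Two Items

A small instance shows the kind of comparison we will make.

**Example 1.** Let $E=\{e_1,\dots,e_5\}$, $k=1$ and $k_1=k_2=2$. The sample consists of the positive item $\{e_1,e_2,e_3\}$ and the negative item $\{e_3,e_4\}$. The user gives weight $a_+$ to the attributes that occur in the positive item but not in the negative one. The table shows her weights next to those of a possible target.

| | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ |
|---|---|---|---|---|---|
| target | $a_+$ | $a_-$ | $a_-$ | $a_-$ | $a_+$ |
| learned | $a_+$ | $a_+$ | $a_-$ | $a_-$ | $a_-$ |

Neither row dominates the other. However, the rows agree inside the negative item, so both rules treat it alike. Inside the positive item the learned weights are at least as large, so any representation that persuades the target also persuades the user.

## 4 Learning via Comparison of Weights

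### 4.1 Learning Algorithm

For general $k$, the algorithm of Nair et al. applies the rule of Example 1 to $k$-element sets.

> **Algorithm ALG.** Input: a sample $S$ and an order $k$.
>
> 1. Start with an empty hash table $Z^+$.
> 2. For each $x\in S^+$, insert all $k$-element subsets of $x$ into $Z^+$.
> 3. For each $x\in S^-$, delete all $k$-element subsets of $x$ from $Z^+$.
> 4. Return the function $\hat h$ with weights $\hat w(t)=a_+$ for $t\in Z^+$, and (implicitly) $\hat w(t)=a_-$ otherwise.

The original pseudocode arranges the loops differently and keeps some variables that do not affect the output. In both versions, $Z^+$ ends up holding exactly the $k$-element sets that lie in some positive example and in no negative example. As in the original analysis, an operation on a $k$-element set counts as one step.

### 4.2 Correctness

**Theorem 4.1** (Nair et al., 2022). *For every $1\le k\le k_2$, ALG returns a function $\hat h\in H_k$ in time $O\big(m\binom nk\big)$. If $Y$ is realizable, then $\hat h$ has empirical error zero, and hence minimizes the empirical error.*

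The proof is in Appx. A. The idea is that a target cannot place a large weight inside a negative example, since the system would display it. Within the sample, ALG places a large weight on every other $k$-element set. It therefore departs from the target only in the direction that helps, and Eq. (1) carries this from weights to outcomes.

## 5 Further Consequences

The comparison uses only the fact that the target rejects the negative examples. It thus gives a guarantee for every sample. Call $h$ *safe* if $f_h(x)=-1$ for all $x\in S^-$.

**Corollary 5.1.** *For any sample, realizable or not, $\hat h$ is safe. Moreover, it is correct on every example on which some safe $h\in H_k$ is correct.*

The proof is in Appx. B. In particular, some $h\in H_k$ has zero empirical error if and only if $\hat h$ does. The restriction to safe functions cannot be dropped.

**Example 2.** Let $k=k_1=k_2=1$, with positive items $\{e_1\}$ and $\{e_2\}$ and negative item $\{e_1,e_2\}$. Then $Z^+$ is empty, and $\hat h$ makes two errors. Giving both attributes weight $a_+$ results in only one.

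Theorem 4.1 does not need a closed form for the induced functions. Since Nair et al. use that form elsewhere in their paper, we note that it follows from the same estimate (proof in Appx. B).

**Corollary 5.2** (Nair et al., 2022, Thm. 4.6). *If $h\in H_k$ has weights $w$, then $f_h(x)=\operatorname{sign}\big(\sum_{t\in\Gamma_k(x)}w(t)\big)$ for all $x\in\mathcal X$.*

## 6 Discussion

The proof shows how little the theorem asks of the system. The bounds $k_1,k_2$ enter at a single point, to ensure that every $k$-element subset of an item is part of some representation of it. The theorem therefore also holds if each item has its own fixed, nonempty menu of truthful representations with this property.

The restrictive assumption is on the user's side. The condition $a_+>N$ means that one attractive set of attributes overrides everything else on display. With general weights, Eq. (1) is still monotone, but a negative example no longer determines the weights inside it. Our argument does not cover that case, nor unconstrained error minimization without realizability.

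## References

S. Ahmadi, H. Beyhaghi, A. Blum, and K. Naggita. On classification of strategic agents who can both game and improve. arXiv:2203.00124, 2022.

M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. In *Innovations in Theoretical Computer Science*, 2016.

D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

A. T. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. In *Conference on Learning Theory*, 2009.

A. K. Krishnaswamy, H. Li, D. Rein, H. Zhang, and V. Conitzer. Classification with strategically withheld data. In *AAAI Conference on Artificial Intelligence*, 2021. arXiv:2012.10203.

V. Nair, G. Ghalme, I. Talgam-Cohen, and N. Rosenfeld. Strategic representation. In *International Conference on Machine Learning*, PMLR 162:16331–16352, 2022. arXiv:2206.08542.

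R. A. Servedio. The probably approximately correct learning model in computational learning theory. arXiv:2511.08791, 2025.

L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

## A The Missing Proof from Section 4

**Theorem 4.1.** *For every $1\le k\le k_2$, ALG returns a function $\hat h\in H_k$ in time $O\big(m\binom nk\big)$. If $Y$ is realizable, then $\hat h$ has empirical error zero, and hence minimizes the empirical error.*

*Proof.* ALG handles at most $\binom nk$ sets per example, and gives weight $a_+$ only to sets of size $k$. This proves the first sentence.

Let $h$ be a target, with weights $w$. Eq. (1) involves only the weights on $\Gamma_k(x)$, and it is nondecreasing in each of them, because sum, sign and maximum are nondecreasing. So it suffices to show that

$$
\hat w=w\ \text{ on }\Gamma_k(x)\ \text{ for }x\in S^-,\qquad
\hat w\ge w\ \text{ on }\Gamma_k(x)\ \text{ for }x\in S^+, \tag{2}
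$$

for then $f_{\hat h}=f_h=-1$ on $S^-$, and $f_{\hat h}\ge f_h=1$ on $S^+$.

*Negative examples.* Let $x\in S^-$ and $t\in\Gamma_k(x)$. By construction, $\hat w(t)=a_-$. Suppose that $w(t)=a_+$. Since $|t|\le k_2$ and $|x|\ge k_1$, the item $x$ has a representation $z\supseteq t$ of size $\max\{|t|,k_1\}$. Besides $t$, the family $\Gamma_k(z)$ has at most $N$ members, each of weight greater than $-1$. Its total weight is therefore at least $a_+-N>0$. This gives $f_h(x)=1$, a contradiction. Hence $w(t)=a_-$.

*Positive examples.* Let $x\in S^+$ and $t\in\Gamma_k(x)$. If $|t|<k$, or if $t$ lies in a negative example, then $w(t)=a_-$, by Def. 2.1 or the previous paragraph respectively. Otherwise $t\in Z^+$, and $\hat w(t)=a_+$. In either case $\hat w(t)\ge w(t)$. ∎

## B Missing Proofs from Section 5

**Corollary 5.1.** *For any sample, realizable or not, $\hat h$ is safe. Moreover, it is correct on every example on which some safe $h\in H_k$ is correct.*

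*Proof.* The proof of Eq. (2) used only that $h\in H_k$ is safe. So for every such $h$, we have $f_{\hat h}=f_h=-1$ on $S^-$ and $f_{\hat h}\ge f_h$ on $S^+$. A safe $h$ always exists: take all weights equal to $a_-$. ∎

**Corollary 5.2.** *If $h\in H_k$ has weights $w$, then $f_h(x)=\operatorname{sign}\big(\sum_{t\in\Gamma_k(x)}w(t)\big)$ for all $x\in\mathcal X$.*

*Proof.* If all weights on $\Gamma_k(x)$ equal $a_-$, both sides are $-1$. Otherwise, choose $t\in\Gamma_k(x)$ with $w(t)=a_+$, and a representation $z\supseteq t$ of $x$ as in Appx. A. Each of $\Gamma_k(z)$ and $\Gamma_k(x)$ has total weight at least $a_+-N>0$, so both sides are $1$. ∎
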